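# Predictions improve waiting only so far: exact trade-offs for deterministic schedule-based routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online traveling salesman problem (OLTSP) and the online dial-a-ride problem (OLDARP), where a server must serve requests released over time and return to its origin as early as possible. A schedule-based algorithm fixes a round trip when it leaves the origin and does not react until it is back. Liang, Li, Liao and Stein equipped such algorithms with predictions. They gave a lower bound of 2 and a waiting strategy driven by binary predictions.

We determine exactly what predictions can achieve in this class, for deterministic algorithms in general metric spaces with an unknown number of requests. First, let schedules contain predicted requests, and let the running time be unrestricted. We find the least consistency of an $r$-robust algorithm for every $r\ge2$. It equals

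- $2-\frac{3(r-2)}{3r-4+\sqrt{r^2-3r+3}}$ for $2\le r\le\frac52$,
- $\frac43+\frac1{2(r-1)}$ for $\frac{3+\sqrt{61}}4\le r\le4$,
- $1+\frac1{r-2}$ for $r\ge4$,

and an explicit recurrence gives it in the remaining range. The lower bound holds for predictions of any kind, and the matching algorithm uses a prediction of the input.

Second, suppose the algorithm only chooses when to run a given scheduler on the pending requests, and must work with every $\rho$-approximate scheduler. Then consistency $c$ and robustness $r\ge c$ are attainable if and only if $c\ge1+\rho$ and $2(c-\rho)(r-\rho)\ge c$.

## 1 Introduction

A vehicle often has to leave its depot before all of its customers are known. A forecast may tell it when to leave and where to go, but forecasts can be wrong. Learning-augmented algorithms are therefore judged by two numbers [8]. *Consistency* is the competitive ratio under correct predictions, and *robustness* is the ratio under arbitrary ones.

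Without predictions, the best deterministic ratio for the OLTSP and the OLDARP is 2 [1, 2]. It is attained by the SmartStart algorithm of Ascheuer et al. [1], which is *schedule-based* [5]: it waits at the origin, starts a round trip, and ignores new requests until the trip is over. With $3/2$-approximate trips, its guarantee is $(7+\sqrt{13})/4\approx2.6514$.

Predictions for these problems were studied by Bernardini et al. [4] and Hu et al. [6]. The best published trade-off we know for an unknown number of requests is that of SmartTrust [4]. Given a predicted input, it has consistency $1+2/(r-2)$ at robustness $r$, and it replans away from the origin. The same paper gives a lower bound of $1+1/(r+1)$ for all deterministic algorithms. Bampis et al. [3] obtain consistency $3/2$ and robustness $2.75$ for the OLTSP when the number of requests is known, again with replanning.

Liang et al. [7] turned to schedule-based algorithms, and their two results concern two different classes.

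- Their lower bound of 2 lets a schedule contain predicted requests. In its proof every predicted request appears, but so does one unpredicted request. It thus leaves open what a fully correct prediction is worth.
- Their algorithm SSOP only adjusts the starting times of $\rho$-approximate schedules for the pending requests. For $\rho=3/2$, their consistency bound tends to 2 as its confidence parameter decreases.

**Our contribution.** We settle the deterministic trade-off for both classes.

First, for schedules that may contain predicted requests, we determine the optimal consistency $c^*(r)$ at every robustness $r\ge2$ (Theorems 4 and 10). It is below 2 for every $r>2$, whereas the bound of SmartTrust is below 2 only for $r>4$. Our algorithm needs optimal offline routes. Unlike SmartTrust, it has no error-dependent guarantee: under an imperfect prediction we prove only the bound $r$.

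| Robustness $r$ | 2 | 2.5 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Earlier upper bound, any algorithm [1, 4] | 2 | 2 | 2 | 2 | 1.5 |
| **Exact value $c^*(r)$, schedule-based** | **2** | **1.689** | **1.583** | **1.5** | **1.25** |
| Earlier lower bound, any algorithm [4] | 1.333 | 1.286 | 1.25 | 1.2 | 1.143 |

*Table 1. Consistency of deterministic algorithms in general metric spaces.*

Second, we give the exact trade-off for algorithms that only choose starting times and must work with every $\rho$-approximate scheduler (Theorems 8 and 12). For $\rho=3/2$, the optimal pairs of consistency and robustness run from $(2.6514,2.6514)$ to $(2.5,2.75)$, and binary predictions attain all of them.

The general consistency bound for SSOP is stated for an arbitrary $\rho$-approximate scheduler and contains an error term. By Theorem 8, whenever its error-free value is below $1+\rho$, there are a scheduler and an input on which no prediction attains that value. The scheduler in this example is deliberately wasteful and is not Christofides' heuristic. A related barrier of $5/2$, for a class of offline algorithms, is due to Yu, Golin and Zhang [9].

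**Technical Overview.** Robustness limits the length of a trip in terms of the current time and the optimum of the requests seen so far. If that optimum is small, the server cannot yet start the predicted route. It can wait for more evidence, or it can serve a prefix of the input first. The second option costs little if the remaining requests are released late compared with their distance from the origin. However, the same dilemma then arises for the prefix.

This leads to a recurrence, which we use in both directions. It yields an input on which all choices of a prefix are equally bad, and it shows that every input has a good choice. Releasing a request just after a departure is the device of [7], and following a delayed copy of the predicted optimum is that of [4].

## 2 Preliminary

An input $X$ is a finite collection of requests in a metric space with origin $o$. An OLDARP request $(a,b,t)$ is released at time $t$ and must be carried from $a$ to $b$. The OLTSP is the case $a=b$. The server starts at $o$, has speed at most 1, and may have any capacity. We discard the trivial requests $(o,o,0)$. A request is *pending* if it is released and not yet served.

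**Competitive analysis.** The cost of an algorithm is the first time at which all requests have been served and the server is at $o$. The optimal offline cost is $|\mathrm{OPT}|$.

Let $t_1<\dots<t_n$ be the distinct release times, and put $t_{n+1}=\infty$. Let $X_j$ consist of the requests released by time $t_j$, with $X_0=\emptyset$, and let $P_j$ be its optimal cost. Note that $t_j\le P_j$. We write $P(t)$ for the optimal cost of the requests released by time $t$. The length of a shortest closed walk from $o$ serving a set $U$, ignoring release times, is $L(U)$.

**Consistency and robustness.** A prediction is arbitrary data, supplied at once or piece by piece. Once it is fixed, the algorithm is a deterministic online algorithm. The algorithm is *$r$-robust* if its cost is at most $r|\mathrm{OPT}|$ for every input and every prediction. It is *$c$-consistent* if for every input some prediction gives cost at most $c|\mathrm{OPT}|$. Our lower bounds need only this weak requirement. Our algorithms meet it with the natural correct prediction.

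**Schedule-based algorithms.** The two classes are as follows.

**Definition 1.** A *schedule* is a timed closed walk from $o$ together with a finite list of requests that it serves. A listed request need not be released at departure. If it fails to appear, it is skipped and the walk is unchanged. Unlisted requests are ignored. An algorithm is *schedule-based* if its server is always either waiting at $o$ or performing a schedule fixed at departure.

**Definition 2.** A *$\rho$-approximate scheduler*, for $\rho\ge1$, maps every set $U$ to a closed walk $R_U$ from $o$ that serves $U$ and has length $|R_U|\le\rho L(U)$. A *waiting algorithm* chooses only departure times. On departing at time $t$, it performs $R_{U_t}$, where $U_t$ is the set of all pending requests.

Write $y^+=\max\{y,0\}$. The *slack* of a request $(a,b,t)$ is $(t-d(o,a))^+$. The next lemma refines an estimate from [1].

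**Lemma 3.** Let $U$ be a nonempty subset of an input with optimal cost $Z$.

(a) If all requests of $U$ have slack at least $W$, then $L(U)\le Z-W$. Moreover, for every $h\ge0$, some schedule departing at time $h$ serves $U$ and ends by $Z+(h-W)^+$.

(b) If all requests of $U$ are released at or after time $t$, then they have slack at least $2t-Z$, and $L(U)\le\min\{Z,2(Z-t)\}$.

*Proof.* (a) Suppose an optimal route first picks up a request of $U$ at point $a$ and time $t'$. Then $t'-d(o,a)\ge W$. Go directly to $a$ and follow the rest of the optimal route, serving only $U$. This walk has length at most $d(o,a)+Z-t'\le Z-W$. Departing at $h$, we reach $a$ by time $t'+(h-W)^+$ and can follow the route with that delay.

(b) A request $(a,b,t')$ of the input satisfies $t'+d(o,a)\le Z$, so its slack is at least $2t'-Z$. Apply (a). ∎

**The trade-off function.** For $r>2$ we write throughout
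$$q=r-2,\qquad \beta=\frac1{r-1}=\frac1{1+q}.$$
Let $u_1=\min\{q,\frac12\}$ and $v_1=0$, and define
$$u_{k+1}=\frac{q}{2+2q-u_k},\qquad v_{k+1}=u_{k+1}(1+v_k),\qquad \alpha_k=\frac{1+(2-u_k)\beta}{3+v_k}.$$
Set $c^*(2)=2$ and
$$c^*(r)=\begin{cases}1+\sup_{k\ge1}\alpha_k, & 2<r<4,\\[2pt] 1+1/q, & r\ge4.\end{cases}$$
By induction, $0<u_k\le\frac12$ and $v_k\ge0$. Hence $\alpha_k\le(1+2\beta)/3<1$. For $2<r<4$, the bounds $u_1\le q$ and $u_1\le\frac12$ give
$$\alpha_1\ge\max\{\beta,\tfrac12\}.\tag{1}$$

Given $\alpha>0$, let $\phi_k(Q)=(2-u_k)Q-v_k\alpha$. Both $\phi_k(Q)$ and $\phi_k(Q)-Q$ increase with $Q$. Expanding the definitions shows that, for all $Q$ and $Q'$,
$$\phi_k(\beta)-(3\alpha-1)=(3+v_k)(\alpha_k-\alpha),\tag{2}$$
$$\phi_{k+1}(Q)-(2Q-qQ')=u_{k+1}\big[\phi_k(Q')-(\alpha+Q-2qQ')\big].\tag{3}$$

## 3 Lower Bounds for Schedule-based Algorithms with Predictions

All inputs in this section are OLTSP inputs, so the bounds also hold for the OLDARP. The metric spaces are weighted graphs, including the interior points of their edges.

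**Theorem 4.** Let $r\ge2$. If a deterministic schedule-based algorithm for general metric spaces is $r$-robust and $c$-consistent, then $c\ge c^*(r)$. For $r\ge4$ this holds already on the half-line.

Fix an $r$-robust algorithm with $r>2$, and fix any prediction. An *excursion* $[s,e]$ is a time interval during which the server is at $o$ exactly at the two endpoints. It is part of a schedule fixed at or before time $s$. An input is *tight* if an offline server can visit every request exactly at its release time.

**Lemma 5.** Let $[s,e]$ be an excursion on a tight input, and let $P=P(s)$.

(a) $e\le2s+q\max\{s,P\}$.

(b) If some request is pending at time $s$, then $e-s\le\min\{s,P\}+qP$.

(c) If no request is pending at time $s$, then $e-s\le(1+q)s$.

*Proof.* (a) Let $M=\max\{s,P\}$, and delete all requests released after $s$. Consider the offline server that visits each remaining request at its release time and then goes straight home. It finishes at time $P$, and at time $s$ it is at distance $M-s$ from $o$.

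Release a new request at that point at time $s+\varepsilon<e$, choosing $\varepsilon$ so that the current schedule does not list it. The new optimum is at most $M+\varepsilon$. The algorithm makes the same excursion, so its cost is at least $e+2(M-s)$. Letting $\varepsilon\to0$ gives $e+2(M-s)\le rM$.

(b) If $s\le P$, use (a). Otherwise, delete all requests released after $s$. The cost on this input is at least $e$, so $e\le rP$ and $e-s\le(1+q)P$.

(c) The server has served all released requests and is at $o$, so $s\ge P$. Use (a). ∎

The first gadget prevents the server from leaving far ahead of a release.

**Lemma 6.** Let $0<\gamma\le\frac12$, $\gamma<1/q$ and $D>0$. There are numbers $0<y_1<\dots<y_N=D$, depending only on $q,\gamma,D$, with the following property. Suppose a tight input begins with $N$ requests on a shortest path from $o$, the $j$-th at distance $y_j$ and released at time $y_j$. Then the excursion serving the $N$-th request starts no earlier than $2\gamma D$.

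*Proof.* Since $\beta/(1-\beta)=1/q$, we can choose $0<\xi<\beta$ and $N$ with $\xi+\dots+\xi^{N-1}\ge\gamma$. This implies $\xi(1+\gamma)>\gamma$. Put $y_j=D\xi^{N-j}$, and let the excursion serving request $j$ start at time $2\gamma_jy_j$.

Suppose $j\ge2$ and $\gamma_j<\frac12$, and write $s=2\gamma_jy_j$. Then $P(s)\le2y_{j-1}$, and the excursion lasts at least $2y_j>(1+q)P(s)$. By Lemma 5(b), nothing is pending at time $s$. By Lemma 5(c), $s\ge2\beta y_j>y_{j-1}$. So an earlier excursion served request $j-1$, and $s\ge2(1+\gamma_{j-1})y_{j-1}$.

Thus $\gamma_j\ge\min\{\frac12,\xi(1+\gamma_{j-1})\}$ for all $j\ge2$. Induction gives $\gamma_j\ge\min\{\gamma,\xi+\dots+\xi^{j-1}\}$, and so $\gamma_N\ge\gamma$. ∎

The second gadget is for $2<r<4$. Call $k$ a *record* if $\alpha_k>\alpha_j$ for all $j<k$. Fix a record $k$ and put $\alpha=\alpha_k$. Starting from $Q_k=\beta$, define downwards
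$$F_l=\phi_l(Q_l),\quad s_l=F_l-Q_l\qquad(1\le l\le k),$$
$$Q_{l-1}=\frac{2Q_l-F_l}{q},\quad w_l=Q_l-2qQ_{l-1}\qquad(2\le l\le k).$$
Also set $w_1=0$ and $w_{k+1}=2\alpha-1$. For $2\le l\le k$ we have $s_l=Q_l-qQ_{l-1}$.

**Lemma 7.** These numbers satisfy:

(a) $F_l=\alpha+w_{l+1}$ for $1\le l\le k$;

(b) $0<qQ_{l-1}<u_1Q_l$, and hence $Q_{l-1}<Q_l$, for $2\le l\le k$;

(c) $w_1\le\dots\le w_{k+1}$ and $s_1\le\dots\le s_k$;

(d) $w_{k+1}\le s_k\le Q_1$.

*Proof.* By (2), $F_k=3\alpha-1$ and $F_k>\phi_j(Q_k)$ for all $j<k$. Suppose $l\ge2$ and $F_l>\phi_j(Q_l)$ for all $j<l$. Identity (3) gives
$$\phi_{j+1}(Q_l)-F_l=u_{j+1}\big[\phi_j(Q_{l-1})-(\alpha+w_l)\big].$$
For $j=l-1$ this yields $F_{l-1}=\alpha+w_l$. For $j<l-1$ it then yields $F_{l-1}>\phi_j(Q_{l-1})$. By downward induction, (a) holds, and $F_l>\phi_j(Q_l)$ whenever $j<l\le k$.

Since $qQ_{l-1}=u_lQ_l+v_l\alpha$, all $Q_l$ are positive. The inequality $F_l>\phi_1(Q_l)$ gives the rest of (b). In particular, $w_2\ge(1-2u_1)Q_2\ge0$ if $k\ge2$. If $k=1$, then $w_2\ge0$ by (1). The inequalities $F_l>\phi_{l-1}(Q_l)$ and $Q_l>Q_{l-1}$ show that $F_l$ and $s_l$ increase with $l$. Together with (a), this proves (c).

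For (d), we have $s_k=3\alpha-1-\beta\ge2\alpha-1$ by (1). The bound $s_k\le Q_1$ is immediate if $k=1$, so let $k\ge2$. Then
$$(2-u_1)Q_1=\alpha+w_2\ge\alpha+(1-2u_1)Q_1,$$
so $Q_1\ge\alpha/(1+u_1)\ge\alpha\beta$. Also $u_k+v_k\ge2u_k\ge q/(1+q)=1-\beta$. Using $\alpha\ge\beta$, we obtain
$$s_k=(1-u_k)\beta-v_k\alpha\le(1-u_k-v_k)\beta\le\beta^2\le\alpha\beta\le Q_1.\qquad∎$$

*Proof of Theorem 4.* For $r\ge4$, use the input of Lemma 6 on the half-line. Its optimum is $2D$, and the algorithm pays at least $2\gamma D+2D$. Let $\gamma\to1/q$.

The case $r=2$ follows from the case $2<r<4$. Indeed, a 2-robust algorithm is $r$-robust for all $r>2$, and $c^*(r)\ge1+\beta$, which tends to 2 as $r\to2$.

Now let $2<r<4$. It suffices to prove $c\ge1+\alpha$ for every record $k$, where $\alpha=\alpha_k$. Let $\varepsilon>0$ and $Q=Q_{k+1}=1+2\varepsilon$. For $1\le l\le k+1$, put
$$\tau_l=\frac{Q_l+w_l}2,\qquad d_l=\frac{Q_l-w_l}2>0.$$
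Then $\tau_1=Q_1/2$, $\tau_l=s_l$ for $2\le l\le k$, and $\tau_{k+1}=\alpha+\varepsilon$. By Lemma 7(c) and $s_k\le\beta\le\alpha$, we have $s_l\le\tau_{l+1}$ for all $l\le k$.

The metric is a fan with vertices $o,z_1,\dots,z_{k+1}$. The edge $oz_l$ has length $d_l$, and the edge $z_lz_{l+1}$ has length $\tau_{l+1}-\tau_l$. For $j<l$, Lemma 7 gives $Q_j<Q_l$ and $w_j\le w_l\le Q_j$. Consequently,
$$|d_l-d_j|\le\tau_l-\tau_j\le d_j+d_l.$$
Hence $d(o,z_l)=d_l$ and $d(z_j,z_l)=\tau_l-\tau_j$.

The input begins with the requests of Lemma 6 on the edge $oz_1$, with $\gamma=\frac12$ and $D=Q_1/2$. The last of these is at $z_1$ at time $\tau_1$. For each $l\ge2$, a request is then released at $z_l$ at time $\tau_l$. We identify $z_l$ with its request. The input is tight, $P(\tau_l)=Q_l$, and $|\mathrm{OPT}|=Q$. We use two facts repeatedly:

- For $j\le l$, a closed walk through $o$, $z_j$ and $z_l$ has length at least $Q_l-w_j$.
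- An excursion that serves $z_l$ ends no earlier than $Q_l$.

Let $C$ be the cost of the algorithm. We show that $C\ge Q+\alpha$. Let $E=[s,e]$ be the excursion serving $z_1$, and let $E'=[s',e']$ be the one serving $z_{k+1}$. By Lemma 6, $s\ge Q_1/2$, so $z_1$ is pending at time $s$.

**Case 1: $E$ precedes $E'$.** Let $l\le k$ be the largest index such that $z_l$ is served by time $e$. We claim that $e\ge F_l$.

If $z_l$ was served before $E$, then $e\ge Q_l+Q_1\ge Q_l+s_l=F_l$.

Otherwise $E$ serves both $z_1$ and $z_l$, and Lemma 5(b) gives
$$Q_l\le e-s\le s+qP(s).$$
Suppose $s<s_l$. If $l\ge2$, then $P(s)\le Q_{l-1}$, so the right side is less than $s_l+qQ_{l-1}=Q_l$. If $l=1$, then $s_1>Q_1/2$ forces $s_1=(1-q)Q_1$. Since $P(s)=Q_1$, the right side is again less than $Q_l$. Hence $s\ge s_l$, and the claim follows.

Both $z_{l+1}$ and $z_{k+1}$ are unserved at time $e$. Therefore $C\ge F_l+Q-w_{l+1}=Q+\alpha$.

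**Case 2: $z_1$ is unserved at time $s'$.** Here $C\ge s'+Q$, so we may assume $s'<\alpha$. Then $P(s')\le\beta$.

If $s'<\tau_1$, Lemma 5(a) gives $e'\le(1+q)Q_1\le1<Q$, which is impossible. So $z_1$ is pending at time $s'$, and Lemma 5(b) gives $e'-s'\le(1+q)\beta<Q$. Thus $E'$ does not serve $z_1$.

Let $j+1\ge2$ be the smallest index such that $E'$ serves $z_{j+1}$. Then
$$e'\ge s'+Q-w_{j+1}=Q+\alpha+s'-Q_j-s_j.$$

- **2-1: $z_j$ is served before $E'$.** Then $s'\ge Q_j$, and $C\ge e'+Q_1\ge Q+\alpha$ because $Q_1\ge s_j$.
- **2-2: $z_j$ is served after $E'$, and $s'\ge s_j$.** Both $z_1$ and $z_j$ remain at time $e'$, so $C\ge e'+Q_j\ge Q+\alpha$.
- **2-3: $z_j$ is served after $E'$, and $s'<s_j$.** Since $s'<Q_1$, no $z_l$ is served before $E'$. Let $z_i$ be the last request released by time $s'$. Since $s'<\tau_{j+1}$, we have $i\le j$, so $E'$ serves neither $z_1$ nor $z_i$. Delete all requests released after $s'$. Robustness on this input requires $e'+Q_i\le rQ_i$. This gives $e'\le1<Q$, which is impossible.

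Thus $C/|\mathrm{OPT}|\ge1+\alpha/(1+2\varepsilon)$ under every prediction. Let $\varepsilon\to0$. ∎

Waiting algorithms obey a stronger bound.

**Theorem 8.** For every $\rho\ge1$ there is a $\rho$-approximate scheduler on the half-line with the following property. If a deterministic waiting algorithm using it is $c$-consistent and $r$-robust, with $c\le r$, then
$$c\ge1+\rho\qquad\text{and}\qquad2(c-\rho)(r-\rho)\ge c.\tag{4}$$

*Proof.* If the farthest request is at position $D$, the scheduler walks to $\rho D$ and back.

For the first inequality we adapt the input of [7]. For $0\le j\le N$, release a request at position $1-j/N$ at time $1+j/N$. The optimum is 2. Let $t\ge1$ be the first departure time. If $t\ge2$, the cost is at least $2+2\rho$. Otherwise, a later request lies at distance at least $2-t-1/N$, and the cost is at least
$$t+2\rho+2\rho(2-t-1/N)\ge2+2\rho-2\rho/N.$$
Hence $c\ge1+\rho$.

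Write $\mu=c-\rho$ and $\nu=r-\rho$, so $1\le\mu\le\nu$. Release one request at position $\frac12$ at time $\frac12$, and another at position $\nu+\varepsilon$ at time $\nu+\varepsilon$. Fix a prediction that attains ratio at most $c$ on this input.

Robustness on the first request alone forces a departure at some time $t\in[\frac12,\nu]$. Consistency then gives $t+\rho\le2\mu(\nu+\varepsilon)$.

Now replace the second request by one at position $t+\varepsilon$ at time $t+\varepsilon$. Robustness gives $t+\rho\le2\nu(t+\varepsilon)$. Eliminating $t$ and letting $\varepsilon\to0$ yields $\rho\le\mu(2\nu-1)$, which is the second inequality. ∎

## 4 Algorithms

We first recall SmartStart.

> **Algorithm 1: SmartStart($\theta$) [1].**
> 1. *Idle or waiting.* Stay at $o$ until the server is *ready*, meaning that $U_t\ne\emptyset$ and $t+|R_{U_t}|\le\theta t$.
> 2. *Working.* Perform $R_{U_t}$, and return to state 1.

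Our first algorithm receives a predicted input $\hat X$. In its description and analysis, $t_j$, $\hat X_j$, $P_j$ and $P(t)$ refer to $\hat X$. A *plan* is a finite sequence of non-overlapping schedules for predicted requests, with fixed departure times. The empty plan ends at time 0.

**Definition 9.** A plan is *safe* if the following holds when it is run on $\hat X$.

- **(W)** At every time $t$ before the last departure at which the server waits with a nonempty pending set $U_t$, we have $t+L(U_t)\le rP(t)$.
- Every schedule, with departure $h$ and end $e$, satisfies one of two conditions:
  - **(S1)** There is a time $s\le h$ with $s\le P(s)$ and $e\le2s+qP(s)$, such that all requests released by time $s$ are served by time $e$.
  - **(S2)** Nothing is pending at time $h$, and $e\le rh$.

> **Algorithm 2: SafePlan($r$), for $r>2$.**
> 1. *Predicting.* At time 0, obtain $\hat X$. Construct a safe plan that serves $\hat X$ and ends by $c^*(r)P_n$ (Lemma 16).
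> 2. *Following.* Execute the plan until the first time $t^*$ at which the released requests differ from the predicted ones.
> 3. *Falling back.* Complete the current schedule if it departed before $t^*$. Then run SmartStart(2) with optimal schedules.

For $r=2$, SafePlan is SmartStart(2) with optimal schedules, which is 2-competitive [1].

**Theorem 10.** For every $r\ge2$, every metric space and every capacity, SafePlan($r$) is schedule-based and $r$-robust. If $\hat X$ equals the input, its cost is at most $c^*(r)|\mathrm{OPT}|$.

**Corollary 11.** With unrestricted running time, the least consistency of a deterministic $r$-robust schedule-based algorithm in general metric spaces is $c^*(r)$, for both the OLTSP and the OLDARP. With $r_0=(3+\sqrt{61})/4\approx2.7026$,
$$c^*(r)=\begin{cases}2-\dfrac{3(r-2)}{3r-4+\sqrt{r^2-3r+3}}, & 2\le r\le\frac52,\\[10pt] \dfrac43+\dfrac1{2(r-1)}, & r_0\le r\le4,\\[10pt] 1+\dfrac1{r-2}, & r\ge4.\end{cases}$$

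*Proof.* The first statement combines Theorems 4 and 10. The formulas are immediate for $r=2$ and $r\ge4$.

For $0<q\le\frac12$, induction gives $u_k+(1+q)v_k=q$, and so $\alpha_k=1-3q/(3+4q-u_k)$. The map $u\mapsto q/(2+2q-u)$ is increasing and $u_2<u_1$. Hence $u_k$ decreases to the fixed point $1+q-\sqrt{1+q+q^2}$, which gives the first formula.

For $\frac12<q<2$ we have $\alpha_1=\frac13+\frac\beta2$. If some $k\ge2$ is a record, Lemma 7 gives
$$\alpha_1<\alpha_k\le F_1=\tfrac32Q_1<\frac{3\beta}{4q}.$$
This means $4q^2+10q<9$, that is, $r<r_0$. So the supremum equals $\alpha_1$ for $r_0\le r<4$. ∎

Our second algorithm is a waiting algorithm with binary online predictions. It may ask several questions before one departure. Its parameters satisfy $1\le\mu\le\nu$ and $\mu(2\nu-1)=\rho$.

> **Algorithm 3: AskStart($\mu,\nu$).**
> 1. *Idle or waiting.* Wait until the server is ready in the sense of SmartStart($2\nu$). Let $t$ be this time, and let $e=t+|R_{U_t}|$.
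> 2. *Predicting.* Ask whether a request will be released in $(t,\,e/(2\mu)]$. For an empty interval, take the answer to be no.
>    - On no, depart at once.
>    - On yes, wait for the next release and return to state 1. If nothing is released by time $e/(2\mu)$, depart at that time.
> 3. *Working.* Perform the schedule. Return to state 1 if all answers so far were correct. Otherwise, run SmartStart($2\nu$) from now on.

Since $e/(2\mu)\le e$, the correctness of every answer is known when it is needed.

**Theorem 12.** If $c\le r$ satisfy (4), then AskStart with suitable parameters is $r$-robust with every $\rho$-approximate scheduler. Its cost is at most $c|\mathrm{OPT}|$ when all answers are correct.

For $c=r$, the least value allowed by (4) is $\rho+(1+\sqrt{1+8\rho})/4$, which is the guarantee of SmartStart in [1].

## 5 Analysis

We first show that safety implies robustness (Lemma 13). We then construct the plan (Lemmas 14–16), and finally analyze AskStart. In the four lemmas, $r>2$.

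**Lemma 13.** SafePlan is $r$-robust with any safe plan that serves $\hat X$.

*Proof.* Let $Z$ be the optimum of the actual input. Consider a schedule of the plan that is performed, with departure $h$ and end $e$. The actual input agrees with $\hat X$ through time $h$. Let $U$ be the set of actual requests pending at time $e$. We claim that if the schedule serves an actual request, or if $U\ne\emptyset$, then
$$e+L(U)\le rZ.\tag{5}$$

Under (S1), we have $s\le P(s)\le Z$. Under (S2), put $s=h$. Some actual request is then released after $h$, so again $s\le Z$. In both cases $e\le2s+qZ$, and all requests of $U$ are released after $s$. Lemma 3(b) gives $L(U)\le2(Z-s)$, and (5) follows.

Now consider the last schedule that serves an actual request. If it belongs to the plan, (5) applies. Otherwise SmartStart starts it at some time $t$ for a set $U$, and we must bound $t+L(U)$.

- **Case 1: $t$ is an actual release time, or $t=L(U)$.** Then $t\le Z$, so $t+L(U)\le2Z$.
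- **Case 2: $t$ is the end of a schedule of the plan.** Use (5).
- **Case 3: $t$ is the end of a schedule of SmartStart.** That schedule departed no earlier than $t/2$, so $L(U)\le2(Z-t/2)$. Again $t+L(U)\le2Z$.
- **Case 4: none of the above holds.** Then $t=t^*$, and just before $t^*$ the plan was waiting with pending set $U$. The plan still had a departure to make, so (W) applies at those times. Since $P(t')\le Z$ for $t'<t^*$, letting $t'\to t^*$ gives $t+L(U)\le rZ$. ∎

The next lemma serves a prefix with a prescribed delay $s$. Long pauses in the input may force earlier trips, and the point is that these cause no further delay.

**Lemma 14.** Let $1\le m\le n$ and $0\le s<t_{m+1}$. Suppose that $s\le P(s)$ and $P_m\le s+qP(s)$. Then some safe plan serves exactly $\hat X_m$ and ends by $s+P_m$.

*Proof.* We use induction on $m$. A last schedule that departs no earlier than $s$ and completes $\hat X_m$ by time $s+P_m$ satisfies (S1).

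Call $g\ge1$ a *gap* if $(1+q)P_g<t_{g+1}\le s$. Suppose that $t<s$ and $t_f\le t<t_{f+1}$, where $f$ is not a gap. Then either $t<t_{f+1}\le(1+q)P(t)$, or $P(t)=P(s)\ge s>t$. In both cases (W) holds at time $t$, since $L(U_t)\le P(t)$.

If there is no gap, we therefore wait until $s$ and serve $\hat X_m$ by Lemma 3(a).

Otherwise let $g$ be the largest gap, so $g<m$. Put
$$p=P_g,\qquad T=t_{g+1},\qquad \bar s=\max\{T-p,\ (1-q)p\}.$$
Then $0<\bar s<T$. Let $j\le g$ be the number of release times that are at most $\bar s$.

If $j\ge1$, put $s'=\max\{t_j,(1-q)P_j\}\le\bar s$. Then $P(s')=P_j$, and the pair $j,s'$ satisfies the hypotheses of the lemma. By induction, or with the empty plan if $j=0$, there is a safe plan for $\hat X_j$ that ends at a time
$$h\le\bar s+p=\max\{T,(2-q)p\}.$$
We append a schedule for $\hat X_m\setminus\hat X_j$ that departs at $\max\{h,s\}$.

**Case 1: $h\le s$.** The new schedule ends by $s+P_m$, by Lemma 3(a). It remains to check (W) for $h\le t<T$. The pending requests were released after $\bar s$, so $L(U_t)\le2(P(t)-\bar s)$. It thus suffices to show $t\le2\bar s+qP(t)$. Adding the two lower bounds on $\bar s$ gives
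$$2\bar s\ge T-qp>p.$$
If $t\ge t_g$, then $P(t)=p$ and $t<T\le2\bar s+qp$. If $t<t_g$, then $t<p<2\bar s$.

**Case 2: $h>s$.** There is no new waiting. We have
$$(1+q)p<T\le s<h\le(2-q)p,$$
so $q<\frac12$. By Lemma 3(a), it suffices to show $h-w\le s$ for the slack $w$ of every request in $\hat X_m\setminus\hat X_j$.

For a request in $\hat X_g\setminus\hat X_j$, Lemma 3(b) gives $w\ge2\bar s-p\ge(1-2q)p$. Hence $h-w\le(1+q)p<s$.

For a request in $\hat X_m\setminus\hat X_g$, it gives $w\ge2T-P_m$. Since $q<\frac12$, we have $2-q\le2(1-q)(1+q)$, and so $h\le2(1-q)T$. Therefore
$$h-w\le(1-q)(2T-w)\le(1-q)P_m\le P_m-qP(s)\le s.\qquad∎$$

For $2<r<4$, let $\alpha=\sup_k\alpha_k$, and define
$$\Phi(Q)=\sup_k\phi_k(Q),\qquad\sigma(Q)=\Phi(Q)-Q.$$
Both functions are nondecreasing, and $\Phi(\beta)\le3\alpha-1$ by (2). The value $\Phi(Q)$ will be our target for finishing a prefix with optimum $Q$.

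**Lemma 15.** Let $0<Q\le\beta$, $\sigma=\sigma(Q)$ and $Q'=\max\{\beta Q,(Q-\sigma)/q\}$. Then $Q/2\le\sigma\le Q$, $Q'\le Q$, and
$$\Phi(Q')\le\alpha+2\sigma-Q.$$

*Proof.* The first claims follow from $(1-u_1)Q\le\sigma\le Q$.

If $qQ'=Q-\sigma$, then $2Q-qQ'=\Phi(Q)$, so the left side of (3) is at most 0 for every $k$. Hence $\Phi(Q')\le\alpha+Q-2qQ'=\alpha+2\sigma-Q$.

Otherwise $Q'=\beta Q$ and $\sigma>Q-q\beta Q=\beta Q$. Since $\phi_k(\beta Q)\le\beta\phi_k(Q)$ for every $k$,
$$\Phi(Q')\le\beta Q+\beta\sigma\le2\sigma\le\alpha+2\sigma-Q.$$
The last step uses $Q\le\beta\le\alpha$. ∎

**Lemma 16.** Some safe plan serves $\hat X$ and ends by $c^*(r)P_n$.

*Proof.* We use induction on $n$; the empty input is trivial. Scale so that $P_n=1$, and put $\alpha=c^*(r)-1\ge\beta$.

If some $s\in[\beta,\alpha]$ satisfies $s\le P(s)$, then $1\le s+qP(s)$, and Lemma 14 with $m=n$ gives the plan.

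So assume there is no such $s$. Then $[\beta,\alpha]$ contains no release time. If $i$ is the number of release times before $\beta$, then
$$P_i<\beta,\qquad i<n,\qquad \tau:=t_{i+1}>\alpha.$$

First let $r\ge4$, so $\alpha=1/q$. By induction, $\hat X_i$ has a safe plan that ends by $(1+\alpha)P_i<(1+\alpha)\beta=\alpha$. No other request is released by then, so this plan is also safe for $\hat X$. Depart at time $\alpha$ and serve all other requests. This schedule ends by $1+\alpha\le r\alpha$ and satisfies (S2).

Now let $2<r<4$, and put $\delta=\tau-\alpha$. By Lemma 3(b),
$$\text{every request outside }\hat X_i\text{ has slack at least }2\alpha-1+2\delta.\tag{6}$$
Let $g\in\{0,\dots,i\}$ be the largest index with $(1+q)P_g\le\min\{t_{g+1},\alpha\}$. We will find an index $m$ with $g\le m\le i$, and a safe plan serving exactly $\hat X_m$ and ending at a time $e$, such that
$$\text{every request outside }\hat X_m\text{ has slack at least }\max\{e,\tau\}-\alpha.\tag{7}$$

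This suffices. Depart at $\max\{e,\tau\}$ and serve all remaining requests. By Lemma 3(a), this schedule ends by
$$1+\alpha\le r\alpha\le2\tau+qP(\tau),$$
so it satisfies (S1) with $s=\tau$. To check (W), suppose a request is pending at a time $t\in[e,\tau)$, where $t_f\le t<t_{f+1}$. Then $g<f\le i$, and hence
$$t-\delta\le\min\{t_{f+1},\alpha\}<(1+q)P_f.$$
By (7) and Lemma 3(a), $L(U_t)\le P_f-\delta$. Adding the two bounds gives (W).

It remains to find $m$.

**Case 1: every request outside $\hat X_g$ has slack at least $\delta$.** Take $m=g$. If $g=0$, use the empty plan. Otherwise $t_g\le P_g<t_{g+1}$, and Lemma 14 applies with $s=P_g$. In both situations $e\le2P_g$.

A request in $\hat X_i\setminus\hat X_g$ has slack at least $2t_{g+1}-P_i\ge2P_g-\alpha$.

For the requests outside $\hat X_i$, note that $\alpha(3-2\beta)\ge1$. For $\beta\le\frac12$ this follows from $\alpha\ge\frac12$, and for $\beta\ge\frac12$ it follows from $\alpha\ge\beta$. By (6), these requests have slack at least
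$$2\alpha-1\ge2\alpha\beta-\alpha\ge2P_g-\alpha.$$
Together with the case assumption, this proves (7).

**Case 2: some request outside $\hat X_g$ has slack less than $\delta$.** Call $m\in\{0,\dots,i\}$ *admissible* if

1. $t_{m+1}>\sigma(P_m)+\delta$, and
2. every request outside $\hat X_m$ has slack at least $\delta+(\Phi(P_m)-\alpha)^+$.

The index $i$ is admissible. Condition 1 holds because $\sigma(P_i)\le P_i<\alpha$. Condition 2 follows from (6), $\Phi(P_i)\le3\alpha-1$ and $\alpha\ge\frac12$.

Let $m$ be the smallest admissible index. The case assumption implies $m>g$. Put $Q=P_m$, and define $\sigma$ and $Q'$ as in Lemma 15. Let $j$ be the number of release times that are at most $\sigma+\delta$. By condition 1, $j\le m$.

We claim that $P_j\ge Q'$. Suppose not. Then $j<m$, and we show that $j$ is admissible. Condition 1 holds because $t_{j+1}>\sigma+\delta\ge\sigma(P_j)+\delta$. Condition 2 holds for the requests outside $\hat X_m$ because $\Phi$ is nondecreasing. By Lemmas 3(b) and 15, a request in $\hat X_m\setminus\hat X_j$ has slack at least
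$$2(\sigma+\delta)-Q\ \ge\ \delta+(\Phi(Q')-\alpha)^+\ \ge\ \delta+(\Phi(P_j)-\alpha)^+.$$
This contradicts the minimality of $m$, so the claim holds. In particular $j\ge1$.

Put $s=\max\{t_j,\min\{\sigma,\beta Q\}\}$. Then $s\le\sigma+\delta<t_{m+1}$ and $P(s)=P_j$. Since $P_j\ge t_j$ and $P_j\ge Q'\ge\beta Q$, we have $s\le P(s)$. Moreover,
$$s+qP(s)\ge\min\{\sigma,\beta Q\}+qQ'\ge Q.$$
Lemma 14 gives a safe plan for $\hat X_m$ with $e\le s+Q\le\Phi(Q)+\delta$. Thus
$$\max\{e,\tau\}-\alpha\le\delta+(\Phi(Q)-\alpha)^+,$$
and condition 2 gives (7). ∎

Lemmas 13 and 16 together prove Theorem 10.

*Proof of Theorem 12.* Let $\mu=c-\rho$ and $\nu=r-\rho$. By (4), $1\le\mu\le\nu$ and $\mu(2\nu-1)\ge\rho$. Decrease $\mu$ until equality holds or $\mu=1$, and then decrease $\nu$ until equality holds. It suffices to prove the theorem for the resulting pair. We may thus assume $2\mu\nu=c$ and $\nu\le\rho$.

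Let $Z=|\mathrm{OPT}|$. Consider a time $t$ at which a question is asked, or at which SmartStart($2\nu$) departs after a wrong answer. Put $e=t+|R_{U_t}|$.

**Case 1: $t$ is not the end of a schedule.** Then $t$ is a release time, or $t=|R_{U_t}|/(2\nu-1)$. In both situations $t\le\mu Z$, so $e\le cZ$.

**Case 2: $t$ is the end of a schedule.** Suppose all pending requests were released after $t/(2\kappa)$, where $0<\kappa\le\rho$. Combining the two bounds of Lemma 3(b) gives
$$e\le t+\rho L(U_t)\le t+(\rho-\kappa)Z+\kappa(2Z-t/\kappa)=(\rho+\kappa)Z.$$
We may always take $\kappa=\nu$, because the server is ready at every departure. If the schedule that just ended followed a correct answer no, we may take $\kappa=\mu$.

Questions are asked only while all earlier answers are correct. Hence $e\le cZ$ at every question, which proves consistency. A wrong answer yes causes a departure at time $e/(2\mu)\le cZ/(2\mu)=\nu Z$, and that schedule ends by $(\nu+\rho)Z=rZ$. All other schedules end by $rZ$ by the two cases. ∎

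## 6 Conclusion

We have determined the deterministic trade-off between consistency and robustness for two classes of schedule-based algorithms. If predictions only control the waiting time, the consistency cannot fall below $1+\rho$ in the worst case over $\rho$-approximate schedulers. With optimal schedules, such predictions therefore give no worst-case gain. If schedules may contain predicted requests and the running time is unrestricted, every robustness above 2 allows a consistency below 2, and the best value is $c^*(r)$.

Our lower bounds do not cover randomized algorithms. It is also open whether $c^*(r)$ can be attained by an algorithm whose guarantee degrades gradually with the prediction error.

## References

[1] N. Ascheuer, S. O. Krumke and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. STACS 2000.

[2] G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie and M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica* 29, 2001.

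[3] E. Bampis, B. Escoffier, T. Gouleakis, N. Hahn, K. Lakis, G. Shahkarami and M. Xefteris. Learning-augmented online TSP on rings, trees, flowers and (almost) everywhere else. arXiv:2305.02169, 2023.

[4] G. Bernardini, A. Lindermayr, A. Marchetti-Spaccamela, N. Megow, L. Stougie and M. Sweering. A universal error measure for input predictions applied to online graph problems. NeurIPS 2022. arXiv:2205.12850.

[5] A. Birx. *Competitive analysis of the online dial-a-ride problem.* PhD thesis, TU Darmstadt, 2020.

[6] H.-Y. Hu, H.-T. Wei, M.-H. Li, K.-M. Chung and C.-S. Liao. Online TSP with predictions. arXiv:2206.15364, 2022.

[7] Y.-C. Liang, M.-H. Li, C.-S. Liao and C. Stein. Waiting is worth it and can be improved with predictions. arXiv:2507.12822, 2025.

[8] M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. NeurIPS 2018.

[9] W. Yu, M. Golin and G. Zhang. Vehicle scheduling on a graph revisited. ISAAC 2012.
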